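# One Head Suffices: A Short Proof that Chain-of-Thought Learns MLPs by Filtering

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Sreenivasan, Giannou, Papailiopoulos and Oymak showed that a transformer with a linear regression oracle can learn a leaky-ReLU multilayer perceptron (MLP) from a chain-of-thought prompt. At each step, a backend transformer filters the prompt down to the features of one layer, and the oracle fits that layer. Most of their proof goes into the backend, which has seven layers and filters approximately. We give a short proof of their theorem in which the backend has one layer and one attention head, and filters exactly. The index of the current step is already stored in the last token, so one head can broadcast it and one ReLU block can apply the mask. We use the same architecture and oracle, a subset of the original positional encodings, and no imported lemmas.

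## 1 Introduction

Chain-of-thought (CoT) prompting shows a model the intermediate steps of solved examples and lets it generate such steps on a new input (Wei et al., 2022). Li et al. (2023) explained its benefit for MLPs by splitting each step into *filtering*, which isolates the data of one layer, and *in-context learning* (ICL), which fits that layer. Their Theorem 1 realizes this split with a transformer.

The long part of their proof is finding the index $\ell$ of the layer to be predicted. Their backend recovers the sequence length $N$ from logarithmic positional encodings and obtains $\ell/N$ by averaging. It copies the two numbers next to each other, multiplies them approximately, and broadcasts the product. It then converts the result into bits and masks the tokens, with errors tracked through these stages. This raises a question:

> *How much of this computation does filtering need?*

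It needs only a broadcast and a mask. Each token already carries its place within its own chain, and for the last token that place is $\ell$. This leads to two results.

- **Exact filtering in one layer.** One head sends $\ell$ to every position with error at most $1/4$. ReLU gates with half-integer thresholds are unaffected by an error of this size, so the filter is exact (Lemma 1).
- **The full theorem by one induction.** With an exact filter, the only error comes from gradient descent, whose iterates have a closed form. This proves the theorem of Li et al. with an explicit iteration count (Theorem 1).

Section 2 fixes notation, and Section 3 states the theorem and compares the two proofs. Sections 4 and 5 discuss earlier work and limitations. Appendix A contains the entire proof. Appendix B adds two observations that the proof does not use.

## 2 Preliminaries and Setup

*Notation.* We write $[n]=\{1,\dots,n\}$ and $(x)_+=\max(x,0)$, and $\mathbb 1\{\cdot\}$ for an indicator. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. Scalar functions act entrywise, and a scalar added to a vector is added to every entry. Logarithms are natural. Transposition is written $\top$, while a superscript $T$ is a power.

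### 2.1 Chain-of-thought Prompt and Prediction

Let $f=f_L\circ\dots\circ f_1$. An input $x_i$ generates the chain $s_i^0=x_i$, $s_i^\ell=f_\ell(s_i^{\ell-1})$, and a test input $x_{\rm test}$ generates $s^0_{\rm test},\dots,s^L_{\rm test}$ in the same way. The CoT prompt lists $n$ complete chains:

$$p_n(f)=(s_i^0,s_i^1,\dots,s_i^L)_{i=1}^n .$$

In the scheme that Li et al. call CoT-I/O, a model $\mathrm{TF}$ starts from $\hat s^0=x_{\rm test}$ and computes, for $\ell=1,\dots,L$,

$$\hat s^\ell=\mathrm{TF}(p[\ell]),\qquad p[\ell]=(p_n(f),\hat s^0,\dots,\hat s^{\ell-1}).$$

Features are padded with zeros to a common dimension $d$ when they are used as tokens.

### 2.2 The Filtered Prompt

Write $p[\ell]=(z_1,\dots,z_N)$, where $N=n(L+1)+\ell$. The *layer index* of position $t$ is

$$r_t=1+\big((t-1)\bmod(L+1)\big)\in[L+1].$$

The tokens $s_i^j$ and $\hat s^j$ have layer index $j+1$. In particular,

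$$r_N=\ell. \tag{2.1}$$

The filtered prompt at step $\ell$ keeps the inputs of layer $\ell$ in one row and its outputs in another:

$$p_n^{\rm filter}=\begin{pmatrix}z_t\,\mathbb 1\{r_t=\ell\}\\ z_t\,\mathbb 1\{r_t=\ell+1\}\end{pmatrix}_{t=1}^N=\begin{pmatrix}\cdots&s_1^{\ell-1}&0&\cdots&s_n^{\ell-1}&0&\cdots&\hat s^{\ell-1}\\ \cdots&0&s_1^\ell&\cdots&0&s_n^\ell&\cdots&0\end{pmatrix}. \tag{2.2}$$

## 3 Provable Approximation of MLPs with a One-Layer Backend

The following definition and assumption are the hypotheses of the original theorem.

**Definition 1 (MLP and condition number).** The layers of $f$ are $f_\ell(s)=\phi(W_\ell s)$, where $\phi(x)=\max(\alpha x,x)$ and $0<\alpha\le1$. Let $\mathbf T_\ell=[s_1^\ell\ \cdots\ s_n^\ell]^\top$ be the matrix of unpadded features, and put

$$\kappa_{\max}=\max_{0\le\ell<L}\frac{\sigma_{\max}(\mathbf T_\ell)}{\sigma_{\min}(\mathbf T_\ell)},$$

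where $\sigma_{\min}=0$ for a matrix with more columns than rows.

We take $\kappa_{\max}<\infty$, since otherwise there is no finite iteration bound to prove.

**Assumption 1 (Oracle).** A transformer is available that, given examples $(x_1,y_1,\dots,x_n,y_n)$, performs $T$ steps of gradient descent on $\sum_i(y_i-w^\top x_i)^2$.

We call the oracle as Li et al. do in their proof. It receives the two-row array (2.2), in which the zero columns add nothing to the loss and the last column is the query. The map $\phi^{-1}$ is applied to the second row, one regression is run for each output coordinate, and $\phi$ is applied to the predictions at the query. We write $\mathrm{TF}_{\rm LR}$ for this whole regression stage.

Li et al. leave the initialization and step size unspecified. We make the standard choices: the initial point is $w=0$, and the step size is the inverse smoothness constant $1/(2\|\sum_i x_ix_i^\top\|)$. Appendix B.1 covers an oracle with any other hard-wired step size.

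To make the constants explicit, choose $B\ge1$ and $R>0$ such that all $\|W_\ell\|\le B$ and all $\|x_i\|,\|x_{\rm test}\|\le R$, and set

$$c=B^LR .$$

Such numbers always exist, so this is not an extra hypothesis.

**Theorem 1 (Li et al., 2023, with a one-layer exact backend).** *Under Definition 1 and Assumption 1, there are a one-layer, one-head transformer $\mathrm{TF}_{\rm BE}$ and a tokenwise coordinate projection $\Pi$, depending only on $d$, $L$ and $c$, with the following property. Let $\epsilon>0$, and let $T$ be a positive integer with*

$$T\ge\kappa_{\max}^2\log(Lc/\epsilon).$$

*Then $\mathrm{TF}=\mathrm{TF}_{\rm LR}\circ\mathrm{TF}_{\rm BE}$ satisfies, at every step $\ell\in[L]$:*

1. ***Filtering.*** $\ \Pi(\mathrm{TF}_{\rm BE}(p[\ell]))=p_n^{\rm filter}$.
2. ***Gradient descent.*** $\ \|\mathrm{TF}(p[\ell])-s_{\rm test}^\ell\|\le\ell\epsilon/L$.

*In particular, the output of round $L$ is within $\epsilon$ of $f(x_{\rm test})$.*

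**Remark 1.** The original statement asks for a backend of depth independent of $n$ and $T$, a filtering error $\delta(\epsilon)$, and $T=\mathcal O(\kappa_{\max}^2\log(1/\epsilon))$. Theorem 1 gives depth one, $\delta=0$, and the same order of $T$. The term $\log(Lc)$ records the dependence on depth and scale that the original proof absorbs into $\mathcal O$ and $\lesssim$. The only requirement on $n$ is still that $\kappa_{\max}$ be finite, so the conclusion on sample complexity is unchanged.

The proof has three components. (i) Attention weights that grow geometrically with position concentrate on the last token, whose layer index is $\ell$ by (2.1). (ii) The expression $(z+u)_+-(u)_+$ equals $z$ for large positive $u$ and $0$ for large negative $u$, so it can mask a token. (iii) Gradient descent on noiseless least squares contracts geometrically. The table compares the resulting filter with the original one.

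| | Li et al. (2023), Lemma 5 | Lemma 1 below |
|---|---|---|
| Layers | 7 | 1 |
| Finding $\ell$ | compute $N$ and $\ell/N$, copy, multiply, broadcast | broadcast $r_N$ |
| Masking | form $\ell+1$, create bits, gate | gate |
| Auxiliary lemmas | copying, approximate multiplication, bit masking | none |
| Encodings | $t$, $r_t$, $1$, $\log t$, test flag, binary pointers, multiplication constants | $t$, $r_t$, $1$ |
| Filtering error | arbitrarily small | zero |

## 4 Related Work

The study of ICL on simple function classes goes back to Garg et al. (2022). Akyürek et al. (2022), von Oswald et al. (2023) and Giannou et al. (2023) build transformers that perform gradient descent, which motivates Assumption 1. The theorem reproved here is due to Li et al. (2023). So is the plan of finding the step, masking, inverting the activation and regressing.

The closest later result we know is Theorem 3.3 of Gao et al. (2025). It treats the same task and replaces the oracle by an explicit looped transformer, but it still filters with seven layers and two heads, and its emulation is approximate. C. Yang et al. (2025) show that transformers can express a step-by-step learner for decomposable tasks. H. Li et al. (2025) analyze the training of a one-layer attention model for CoT, in which a periodic encoding lets the query attend to examples of its own step. This is close in spirit to our use of (2.1). Their tasks, however, act on finitely many orthonormal patterns, their tokens arrive as input-output pairs, and their model does not produce the array (2.2).

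The individual devices in our proof are known. Selecting the rightmost token with position-dependent scores, and removing softmax error with ReLUs, are standard in hand-built transformers (Strobl et al., 2024; A. Yang et al., 2024, 2025). Scores linear in position also appear in Press et al. (2022). Our gate is a form of the conditional selection of Feng et al. (2023, Lemma C.4), and Li et al. (2023, Lemma 4) use a related gate driven by bits. The least-squares calculation is textbook material. Our contribution is to combine these devices with (2.1) so that one exact layer replaces the original filtering construction.

## 5 Conclusion, Limitations, and Discussion

Filtering a CoT prompt takes one attention head and one ReLU block. Their weights do not depend on the number of examples or on the target accuracy, and the head cannot be removed (Appendix B.2).

The theorem keeps the limitations of the original. It assumes an exact regression oracle, noiseless features and an invertible activation. It uses unmasked attention and real arithmetic, and it says nothing about which weights training finds. It would be interesting to know whether trained models also identify the current step from the position of the last token within its chain.

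## References

E. Akyürek, D. Schuurmans, J. Andreas, T. Ma, and D. Zhou. What learning algorithm is in-context learning? Investigations with linear models. arXiv:2211.15661, 2022.

G. Feng, B. Zhang, Y. Gu, H. Ye, D. He, and L. Wang. Towards revealing the mystery behind chain of thought: A theoretical perspective. *NeurIPS*, 2023. arXiv:2305.15408.

Y. Gao, C. Zheng, E. Xie, H. Shi, T. Hu, Y. Li, M. Ng, Z. Li, and Z. Liu. AlgoFormer: An efficient transformer framework with algorithmic structures. *TMLR*, 2025. arXiv:2402.13572.

S. Garg, D. Tsipras, P. Liang, and G. Valiant. What can transformers learn in-context? A case study of simple function classes. *NeurIPS*, 2022.

A. Giannou, S. Rajput, J. Sohn, K. Lee, J. D. Lee, and D. Papailiopoulos. Looped transformers as programmable computers. arXiv:2301.13196, 2023.

H. Li, S. Lu, P.-Y. Chen, X. Cui, and M. Wang. Training nonlinear transformers for chain-of-thought inference: A theoretical generalization analysis. *ICLR*, 2025. arXiv:2410.02167.

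Y. Li, K. Sreenivasan, A. Giannou, D. Papailiopoulos, and S. Oymak. Dissecting chain-of-thought: Compositionality through in-context filtering and learning. *NeurIPS*, 2023. arXiv:2305.18869.

O. Press, N. A. Smith, and M. Lewis. Train short, test long: Attention with linear biases enables input length extrapolation. *ICLR*, 2022.

L. Strobl, D. Angluin, D. Chiang, J. Rawski, and A. Sabharwal. Transformers as transducers. arXiv:2404.02040, 2024.

J. von Oswald, E. Niklasson, E. Randazzo, J. Sacramento, A. Mordvintsev, A. Zhmoginov, and M. Vladymyrov. Transformers learn in-context by gradient descent. *ICML*, 2023.

J. Wei et al. Chain-of-thought prompting elicits reasoning in large language models. arXiv:2201.11903, 2022.

A. Yang, L. Strobl, D. Chiang, and D. Angluin. Simulating hard attention using soft attention. arXiv:2412.09925, 2024.

A. Yang, C. Watson, A. Xue, S. Bhattamishra, J. Llarena, W. Merrill, E. Dos Santos Ferreira, A. Svete, and D. Chiang. The transformer cookbook. arXiv:2510.00368, 2025.

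C. Yang, Z. Li, and D. Wipf. Chain-of-thought provably enables learning the (otherwise) unlearnable. *ICLR*, 2025.

# Appendix

## A Construction

### A.1 The Transformer Architecture

We use the encoder layer of Li et al. (2023), with softmax temperature $1$. It acts on a matrix $X$ whose columns are the tokens:

$$\begin{aligned}\mathrm{attn}(X)&=X+\sum_{h=1}^H W_V^hX\,\mathrm{softmax}\big((W_K^hX)^\top W_Q^hX\big),\\ \mathrm{layer}(X)&=\mathrm{attn}(X)+A_2\big(A_1\,\mathrm{attn}(X)+b_1\mathbf 1^\top\big)_++b_2\mathbf 1^\top ,\end{aligned}$$

where the softmax normalizes each column. Our backend has $H=1$.

The operations around the oracle in $\mathrm{TF}_{\rm LR}$ also fit this architecture. Copies of the oracle run side by side on disjoint blocks of coordinates, each with its own heads and hidden units. The maps

$$\phi(x)=x+(1-\alpha)(-x)_+,\qquad \phi^{-1}(x)=x+(1-\alpha^{-1})(-x)_+$$

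each take one layer without attention. These two layers are counted neither in the seven filtering layers of Li et al. nor in our one.

### A.2 Positional Encodings

The token at position $t$ is embedded as

$$(z_t,\ t,\ r_t,\ 1,\ 0,\ 0_d,\ 0_d)\in\mathbb R^{3d+4}. \tag{A.1}$$

The entries $t$, $r_t$ and $1$ are among the encodings used by Li et al., and they do not change from one prediction step to the next. The zeros are workspace, consisting of one scalar slot and two vector slots. Let $\Pi$ be the projection onto the two vector slots.

### A.3 Results on Filtering

**Lemma 1.** *For all $d$, $L$ and $c>0$, there is a single layer $\mathrm{TF}_{\rm BE}$, with one head and $3(d+1)$ hidden units, such that the following holds for every $n$ and every $\ell\in[L]$. If all entries of $p[\ell]=(z_1,\dots,z_N)$ lie in $[-c,c]$, then $\Pi(\mathrm{TF}_{\rm BE}(p[\ell]))=p_n^{\rm filter}$.*

**Proof.** **Step 1: Broadcast the step (attention).** Give token $t$ the key $t\log(4L)$, the query $1$, and the value $r_t$, placed in the scalar slot. All three are linear functions of (A.1). Every position then receives, in its scalar slot, the same number

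$$m=\sum_{t=1}^N\pi_tr_t,\qquad \pi_t=\frac{(4L)^t}{\sum_{k=1}^N(4L)^k}.$$

We have $r_N=\ell$, $|r_t-\ell|\le L$, and $\pi_t=\pi_{t+1}/(4L)$ for $t<N$. Therefore

$$|m-\ell|\le L\sum_{t<N}\pi_t=\frac14\sum_{t<N}\pi_{t+1}\le\frac14. \tag{A.2}$$

**Step 2: Mask the tokens (ReLU block).** At position $t$, put

$$u_j=4c\,\big(r_t-m-j+\tfrac12\big),\qquad j=0,1,2.$$

By (A.2), $u_j\ge c$ if $r_t\ge\ell+j$, and $u_j\le-c$ if $r_t\le\ell+j-1$. Since the entries of $z_t$ lie in $[-c,c]$,

$$g_j:=(z_t+u_j)_+-(u_j)_+=z_t\,\mathbb 1\{r_t\ge\ell+j\}. \tag{A.3}$$

Each $g_j$ uses $d+1$ ReLUs, whose arguments are affine in the attention output. Let the block write

$$g_0-g_1=z_t\,\mathbb 1\{r_t=\ell\}\qquad\text{and}\qquad g_1-g_2=z_t\,\mathbb 1\{r_t=\ell+1\}$$

into the two vector slots. This is column $t$ of (2.2). ∎

### A.4 Proof of Theorem 1

Take the backend of Lemma 1 with $c=B^LR$, and set $\rho=e^{-T/\kappa_{\max}^2}$. The choice of $T$ gives $\rho\le\epsilon/(Lc)$.

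**Step 1: Fit one layer.** On input (2.2), the oracle sees the inputs $s_i^{\ell-1}$ and the labels $\phi^{-1}(s_i^\ell)=W_\ell s_i^{\ell-1}$. Regression weights attached to a padded input or output coordinate start at zero and have zero gradient, so we omit them.

Stack the regression vectors as the rows of a matrix $V$, and let $\Sigma=\mathbf T_{\ell-1}^\top\mathbf T_{\ell-1}$. The gradient is $2(V-W_\ell)\Sigma$ and the step size is $1/(2\|\Sigma\|)$. Each step therefore multiplies $V-W_\ell$ on the right by the symmetric matrix

$$M=I-\Sigma/\|\Sigma\|,\qquad 0\preceq M\preceq(1-\kappa_{\max}^{-2})I.$$

Starting from $V=0$, the iterate after $T$ steps is $\hat W_\ell=W_\ell(I-M^T)$. Since $0\preceq M^T\preceq\rho I\preceq I$,

$$\|\hat W_\ell\|\le B,\qquad\|\hat W_\ell-W_\ell\|\le\rho B. \tag{A.4}$$

The regression stage returns $\phi(\hat W_\ell\hat s^{\ell-1})$.

**Step 2: Follow the chain.** The map $\phi$ is $1$-Lipschitz and fixes $0$, so $\|s_i^j\|\le B^jR\le c$ for all $i$ and $j$. We show by induction on $\ell$ that

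$$\|\hat s^\ell\|\le B^\ell R,\qquad\|\hat s^\ell-s_{\rm test}^\ell\|\le\ell\rho B^\ell R. \tag{A.5}$$

Both bounds hold at $\ell=0$. Suppose they hold at all indices below some $\ell\in[L]$. Then every token of $p[\ell]$ has norm at most $c$, so Lemma 1 gives the filtering claim at step $\ell$. By Step 1, $\hat s^\ell=\phi(\hat W_\ell\hat s^{\ell-1})$. Now (A.4) gives $\|\hat s^\ell\|\le B^\ell R$ and

$$\begin{aligned}\|\hat s^\ell-s_{\rm test}^\ell\|&\le\|(\hat W_\ell-W_\ell)\hat s^{\ell-1}\|+\|W_\ell(\hat s^{\ell-1}-s_{\rm test}^{\ell-1})\|\\ &\le\rho B^\ell R+(\ell-1)\rho B^\ell R.\end{aligned}$$

This proves (A.5). Finally, $\ell\rho B^\ell R\le\ell\rho c\le\ell\epsilon/L$, which is the gradient descent claim. ∎

## B Additional Observations

### B.1 An Oracle with a Hard-wired Step Size

Suppose the oracle always uses one step size $\eta>0$. Multiply its inputs and its query by $\gamma>0$, keep the labels, and call the resulting iterates $v_k$. Then $w_k=\gamma v_k$ satisfies

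$$w_{k+1}=w_k-2\eta\gamma^2\sum_i(w_k^\top x_i-y_i)\,x_i,$$

and the prediction at a query $q$ is $v_T^\top(\gamma q)=w_T^\top q$. Scaling the first row of (2.2) by

$$\gamma_\ell=\frac{1}{\sqrt{2\eta}\;\sigma_{\max}(\mathbf T_{\ell-1})}$$

therefore reproduces the predictions of Appendix A.4 exactly.

One more backend layer, without attention, performs this scaling. From the first-row entry $a_t=z_t\mathbb 1\{r_t=\ell\}$, it computes

$$\sum_{k=1}^L\gamma_k\,a_t\,\mathbb 1\{r_t=k\}=\gamma_\ell a_t$$

and writes the result to fresh coordinates for the oracle to read. Each product $a_t\mathbb 1\{r_t=k\}$ is the difference $g_0-g_1$ from (A.3), with $a_t$ in place of $z_t$ and the constant $k$ in place of both $m$ and $\ell$.

Both conclusions of Theorem 1 thus hold with the same $T$ and a two-layer backend. The second layer depends on the prompt through the $L$ numbers $\gamma_k$. The original statement allows this, since it fixes the prompt before choosing the backend.

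### B.2 One Head Is Necessary

Let $L\ge2$, and suppose the encodings depend only on position. A backend without attention then gives the same output at the token $x_i$ in steps 1 and 2. The corresponding columns of (2.2) are $(x_i,0)$ and $(0,0)$. Hence the filtering error is at least $\|x_i\|/2$ in one of these two steps. When $\kappa_{\max}<\infty$, some $x_i$ is nonzero, so no backend without attention can filter to arbitrary accuracy, whatever its depth.
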